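# Balanced Search Log Sanitization: Publishing Whole User Logs with (0, δ)-Differential Privacy and Bounded Count Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sanitized search log is most useful when it still shows which queries belong to the same user. Hong, Vaidya, Lu, Karras and Goel obtain such logs by multinomial sampling of user-IDs. Their privacy theorem covers the sampling step with fixed output counts, and allows at most about $\delta m$ sampled queries from $m$ users. We show that, for every rate $p\le\delta/(1+2\delta)$, one can publish complete, unmodified user logs, each with probability exactly $p$, under end-to-end $(0,\delta)$-differential privacy. With probability one, every output count is within $540L\delta/(\delta-p)$ of $p$ times the input count, where $L$ is the largest Euclidean norm of a user's count vector. This error is independent of the numbers of users and of query-url pairs. We also prove that it is worst-case optimal, up to a constant, among $(0,\delta)$-private samplers of whole user logs with the same rate. The exact sampler is obtained as a limit of explicit random walks. Given a public bound on the input size, a finite walk has the same privacy, approximately the same rate, and the same error bound with high probability.

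**Index Terms**—Search Log, Differential Privacy, Sampling, Discrepancy, Balanced Sampling

## 1 Introduction

Search logs support ranking, query recommendation and the study of human behavior. They are also easy to re-identify, as the AOL release and recent attacks on heuristic anonymization [5] have shown. The first differentially private sanitizers [3], [4] publish noisy aggregate counts, so they lose the association between the queries of one user.

Hong et al. [1], [2] keep this association by sampling real user-IDs for each query-url pair. Their main theorem [1, Theorem 2] gives three conditions on the output counts under which the sampling is $(\epsilon,\delta)$-differentially private. The guarantee for their collaborative protocol [1, Theorem 7] rests on it. The theorem has two limitations. It treats the counts as fixed, so computing them from the data needs a separate mechanism and an additional privacy budget. Its conditions also restrict the whole output to about $\delta m$ queries, however long the $m$ user logs are.

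Two other approaches each solve part of the problem. Publishing every user log independently with probability $p\le\delta$ is $(0,\delta)$-private, a folklore observation (see [6, Sec. 2.3]). Its count error, however, can grow like $\sqrt{pm}$. Balanced sampling [21], [22] reduces this error, and the recent proof of the Komlós conjecture by Guo, Fang and Lu [7] makes it independent of both the number of users and the number of counts. But balancing lets one user's data influence which *other* users are selected, and these results give no privacy guarantee.

### 1.1 Contributions

We construct one sampler with the privacy of independent sampling and the accuracy of Komlós balancing. Let $0<\delta<1$ and $0<p\le\delta/(1+2\delta)$.

- **Privacy.** The entire sanitization is $(0,\delta)$-differentially private when a user log is added, removed or replaced. No condition is imposed on the input (Theorem 3).
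- **Utility.** Each user log is published intact with probability $p$. With probability one, the input counts $c_i$ and output counts $x_i$ satisfy
$$\max_i|x_i-pc_i|\le 540\,\frac{\delta}{\delta-p}\,L,$$
where $L$ is the largest Euclidean norm of a user's count vector. The value of $L$ need not be public. The same statement holds for any other vector of per-user statistics, with $L$ defined by that vector.
- **Optimality.** For every $\epsilon$, a rate above $\delta$ is impossible, and a sample of whole user logs has error $\Omega(L)$ in the worst case. For $\epsilon=0$, the factor $\delta/(\delta-p)$ is also necessary (Theorem 4).

For example, if $0<\eta<1$ and $\delta\le\eta/2$, we may take $p=(1-\eta)\delta$, and the optimal error is $\Theta(L/\eta)$. Table 1 compares the guarantees, writing $|D|$ for the total input count.

**TABLE 1. Samplers that keep user-IDs**

| Method | Privacy | Expected output size | Count error |
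|---|---|---|---|
| Multinomial sampling [1] | $(\epsilon,\delta)$, for fixed counts | at most $m\ln\frac1{1-\delta}$ | counts are prescribed |
| Independent sampling | $(0,\delta)$ | $p\lvert D\rvert$ | standard deviation up to $L\sqrt{p(1-p)m}$ |
| Komlós rounding [7], [10] | none guaranteed | $p\lvert D\rvert$ | $O(L)$, always |
| This paper | $(0,\delta)$ | $p\lvert D\rvert$ | $O(L\delta/(\delta-p))$, always |

As in [1], the parameter $\delta$ pays for the event that a user is published. In our sampler that event discloses the user's whole log. If this is unwanted, each log can first be shortened by any fixed per-user rule.

Sec. 2 fixes the notation. Sec. 3 determines the limits of multinomial sampling and develops a stable replacement. Sec. 4 builds the sanitizer, and Sec. 5 proves the upper and lower bounds. Sec. 6 discusses related work and Sec. 7 concludes.

## 2 Preliminaries

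### 2.1 Search Log Data

User-IDs $u_j$ and query-url pairs $\phi_i$ come from countable sets. A *user log* $U_j$ consists of an ID $u_j$ and a finitely supported vector $(c_{ij})_i$ of nonnegative integer counts. A *search log* $D=\{U_1,\dots,U_m\}$ is a finite set of user logs with distinct IDs. We write $c_i=\sum_jc_{ij}$ and $|D|=\sum_ic_i$. The corresponding quantities for an output $O$ are $x_i$ and $|O|$.

**Definition 1 (Verbatim Sampler).** A verbatim sampler maps each $D$ to a random subset $O\subseteq D$. It has *rate* $p$ if $\Pr[U_j\in O]=p$ for every $D$ and every $U_j\in D$.

### 2.2 Utility Measure

Fix a public map $F$ from user logs to finitely supported real vectors. Define
$$\operatorname{err}(D,O)=\Big\|\sum_{U\in O}F(U)-p\sum_{U\in D}F(U)\Big\|_\infty,\qquad L(D)=\max_{U\in D}\|F(U)\|_2,$$
with $L(\emptyset)=0$. The main example is the *count map* $F(U_j)=(c_{ij})_i$, for which the error is $\max_i|x_i-pc_i|$. Appending a coordinate equal to 1 controls the number of published users. Appending the products $c_{ij}c_{i'j}$ controls co-occurrences. Sec. 5.2 derives a bound on the KL-divergence measure of [1].

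### 2.3 Privacy Notion

Following [1], two search logs are neighbors if one arises from the other by (1) removing, (2) adding, or (3) changing one user's log.

**Definition 2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all output sets $S$.

For $\epsilon=0$, this says that the output laws of neighbors have total variation distance at most $\delta$. It implies $(\epsilon,\delta)$-privacy for every $\epsilon\ge0$.

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and similarly for signed measures. For a signed measure, $\|\cdot\|_1$ denotes its total absolute mass. All constants in $O(\cdot)$ are absolute.

## 3 Differential Privacy Guarantee

### 3.1 Multinomial Sampling

Given counts $x=(x_i)$, the mechanism $\mathcal M_x$ of [1] draws $x_i$ independent user-IDs for each $\phi_i$, choosing $u_j$ with probability $c_{ij}/c_i$. It requires $c_i>0$ whenever $x_i>0$. User $u_j$ is drawn at least once with probability
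$$\pi_j(D)=1-\prod_{i:\,x_i>0}(1-c_{ij}/c_i)^{x_i}.$$
Condition 3 of [1, Theorem 2] is $\pi_j(D)\le\delta$ for all $j$. This condition alone determines the privacy of $\mathcal M_x$.

**Proposition 1.** Fix $x$ and $\delta<1$, and put $b=\ln\frac1{1-\delta}$.

1. If neighbors $D,D'$ both satisfy Condition 3, their output laws have total variation distance at most $\delta$.
2. Condition 3 is necessary for $(\epsilon,\delta)$-privacy under removal of a user, for every $\epsilon$.
3. Condition 3 implies $x_i\le bc_i$ for all $i$, and $\sum_ix_i\le bm$.

*Proof.* Suppose $\pi_j(D)\le\delta$. Conditioned on $u_j$ never being drawn, $\mathcal M_x(D)$ has the law of $\mathcal M_x(D\setminus\{U_j\})$. So in all three cases, both output laws dominate $1-\delta$ times the output law of the common part of $D$ and $D'$. This proves part 1.

The event that $u_j$ appears has probability zero once $U_j$ is removed, which proves part 2.

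Taking logarithms in Condition 3 and using $-\ln(1-t)\ge t$ gives $\sum_{i:\,x_i>0}x_ic_{ij}/c_i\le b$. Choosing $j$ with $c_{ij}\ge1$ gives the first bound in part 3. Summing over $j$ gives the second. □

Thus no sharper analysis can enlarge the output of $\mathcal M_x$. Moreover, the output reveals $x$. If $x$ is a deterministic function of the data that differs on two neighbors, their output laws are disjoint. We therefore turn to a different mechanism.

### 3.2 Balanced Sampling

We first give the users fractional weights, using a random walk that nearly preserves a density concentrated on a cube. The origins of its ingredients are listed in Sec. 6.

Let $0<p\le1/3$. The walk takes vectors $v_j=(v_{ij})_i\in\mathbb R^n$ with $\|v_j\|_2\le1$ and rates $\theta_j\in[0,p]$, for $j=1,\dots,m$. It has a precision parameter $\kappa$. Throughout, $1/\kappa$ is an integer, $m,n\le1/\kappa$, and $\kappa\le\kappa_0$ for a sufficiently small absolute constant $\kappa_0$.

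#### 3.2.1 Densities

Let $f_0(t)=\frac8{3\pi}\cos^4t$ on $[-\pi/2,\pi/2]$, and zero elsewhere. Define
$$\chi(t)=\frac{\operatorname{sech}(t/\kappa)}{\pi\kappa},\qquad f=f_0*\chi,\qquad \ell=\frac{f'}{f},\qquad g(t)=\frac{\operatorname{sech}\big(\operatorname{dist}(t,[0,1-p])/\kappa\big)}{1-p+\pi\kappa}.$$
Both $f$ and $g$ are positive log-concave probability densities, since convolution preserves log-concavity. The function $f$ is smooth. The function $g$ has a Lipschitz derivative and is constant on $[0,1-p]$.

**Lemma 1.**

1. For $r=1,2$ we have $|f^{(r)}|\le\kappa^{-r}f$ and, almost everywhere, $|g^{(r)}|\le\kappa^{-r}g$. Also $|f'''|\le5\kappa^{-3}f$.
2. The mass of $f$ outside $[-\pi/2,\pi/2]$ and the mass of $g$ outside $[0,1-p]$ are $O(\kappa)$.
3. Under $f$, we have $\mathbb E\ell=0$ and $\mathbb E\ell^2\le16/3$. For $t\ge0$,
$$\mathbb E(1-t\ell')^2\le1+\tfrac{32}3t+128t^2.$$

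*Proof.* The first three derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$, $\operatorname{sech}$ and $5\operatorname{sech}$. This gives part 1.

For part 2, note that $\|f-f_0\|_1\le\|f_0'\|_1\int|t|\chi(t)\,dt=O(\kappa)$. The outside mass of $g$ is $\pi\kappa/(1-p+\pi\kappa)$.

For part 3, $\mathbb E\ell=\int f'=0$. For $r=1,2$, Cauchy–Schwarz gives $(f^{(r)})^2\le f\cdot\big(((f_0^{(r)})^2/f_0)*\chi\big)$, with $0/0=0$. Under $f_0$ we have $\mathbb E\sec^2=4/3$ and $\mathbb E\sec^4=8/3$. Hence
$$\mathbb E_f\ell^2\le\mathbb E_{f_0}(4\tan)^2=\tfrac{16}3,\qquad \mathbb E_f(f''/f)^2\le\mathbb E_{f_0}(12\sec^2-16)^2=128.$$
Since $\ell$ and $\ell'$ are bounded, integration by parts gives $\mathbb E\ell'=-\mathbb E\ell^2$ and $\mathbb E[\ell^2\ell']=-\frac13\mathbb E\ell^4$. As $f''/f=\ell'+\ell^2$, we get
$$128\ge\mathbb E(\ell'+\ell^2)^2=\mathbb E(\ell')^2+\tfrac13\mathbb E\ell^4\ge\mathbb E(\ell')^2.$$
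Expanding $(1-t\ell')^2$ finishes the proof. □

#### 3.2.2 Moves

The state is $z=(a,y,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$, with reference density
$$\Pi(z)=\prod_{i=1}^nf(a_i)f(y_i)\prod_{j=1}^mg(s_j).$$
Put $\mu=\sum_j\theta_jv_j$. With $e_i,e_j$ denoting unit vectors, define the directions
$$\alpha_j=(v_j,0,e_j),\qquad d_i=(e_i,e_i,0),\qquad \omega=(0,\mu,-\theta)=\sum_i\mu_id_i-\sum_j\theta_j\alpha_j.\tag{1}$$
User $j$ has the *jump rate* and *jump length*
$$R_j(z)=(\partial_{\alpha_j}\ln\Pi)_+=\Big(\sum_iv_{ij}\ell(a_i)+\frac{g'(s_j)}{g(s_j)}\Big)_+,$$
$$h_j(z)=\max\{h\ge0:\Pi(z+h\alpha_j)\ge\Pi(z)\}.$$
Both depend on the state only through $s_j$ and the coordinates $a_i$ with $v_{ij}\ne0$. Neither involves $\theta$.

**Lemma 2.** The map $z\mapsto z+h_j(z)\alpha_j$ sends the measure $(\partial_{\alpha_j}\Pi)_+\,dz$ to $(\partial_{\alpha_j}\Pi)_-\,dz$.

*Proof.* By Fubini's theorem it suffices to consider one line. The function $\varphi(t)=\Pi(z+t\alpha_j)$ is positive, continuously differentiable and log-concave, and it tends to zero in both directions. For $0<\xi<\max\varphi$, write $\{\varphi\ge\xi\}=[t_1(\xi),t_2(\xi)]$. The substitution $\xi=\varphi(t)$ shows that $(\varphi')_+dt$ and $(\varphi')_-dt$ are the images of $d\xi$ under $t_1$ and $t_2$, respectively. The jump sends $t_1(\xi)$ to $t_2(\xi)$. □

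Finally, set
$$\rho=\kappa^9,\qquad \tau=\kappa^{20},\qquad N=1/\tau,\qquad \beta_i(z)=\ell(a_i)+\ell(y_i)-\mu_i.$$

**Algorithm 1 (Balancing Walk)**

1. Draw $z\sim\Pi$ and set $w=0\in\mathbb R^m$.
2. Repeat the following $N$ times. First make exactly one of these moves, with probabilities evaluated at the current state:
   - *Jump $j$*, with probability $\tau\theta_jR_j(z)$: add $h_j(z)$ to $w_j$ and $h_j(z)\alpha_j$ to $z$.
   - *Exchange $(i,\sigma)$*, for $\sigma=\pm1$, with probability $\frac{\tau}{\rho^2}\big(1+\frac{\sigma\rho}2\beta_i(z)\big)$: add $\sigma\rho d_i$ to $z$.
   - *Idle*, with the remaining probability.

   Then add the drift $\tau\omega$ to $z$.
3. Return $w$.

Lemma 1 gives $|\beta_i|\le3/\kappa$ and $R_j\le2/\kappa^2$. So the exchange probabilities are positive, and the idle probability
$$I(z)=1-2n\tau/\rho^2-\tau\sum_j\theta_jR_j(z)$$
is at least $1/2$. We write $z(t)$ for the state after $t$ steps.

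The point of the design is that jumps, which create the weights, never consult the population total $\mu$. That total acts only on $y$ and on the small biases of the exchanges, whose randomness will hide it.

#### 3.2.3 Balance

**Lemma 3.** For all $0\le t\le N$, $\|\operatorname{law}(z(t))-\Pi\|_1=O(\kappa^5)$.

*Proof.* Suppose a step starts from the density $\Pi$. Let $\Psi_i=\beta_i\Pi=\partial_{d_i}\Pi-\mu_i\Pi$. By Lemma 2, the density after the move and before the drift is
$$\Pi-\tau\sum_j\theta_j\partial_{\alpha_j}\Pi+\tau\sum_iH_i,$$
where
$$H_i=\frac{\Pi(\cdot-\rho d_i)+\Pi(\cdot+\rho d_i)-2\Pi}{\rho^2}+\frac{\Psi_i(\cdot-\rho d_i)-\Psi_i(\cdot+\rho d_i)}{2\rho}.$$
By Lemma 1 and $|\mu_i|\le1/\kappa$, both $\|\partial_{d_i}^3\Pi\|_1$ and $\|\partial_{d_i}^2\Psi_i\|_1$ are $O(\kappa^{-3})$. Taylor's formula, with remainders measured in $L^1$, gives
$$H_i=\partial_{d_i}^2\Pi-\partial_{d_i}\Psi_i+O(\rho\kappa^{-3})=\mu_i\partial_{d_i}\Pi+O(\kappa^6).$$
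By (1) and $n\le1/\kappa$, the density before the drift is therefore $\Pi+\tau\partial_\omega\Pi+O(\tau\kappa^5)$.

Since $\|\omega\|_1\le2\kappa^{-2}$, we have $\|\partial_\omega^2\Pi\|_1=O(\kappa^{-6})$. Thus
$$\Pi+\tau\partial_\omega\Pi=\Pi(\cdot+\tau\omega)+O(\tau^2\kappa^{-6}).$$
The drift turns the density $\Pi(\cdot+\tau\omega)$ into $\Pi$. So one full step changes $\Pi$ by $O(\tau\kappa^5)$. Markov kernels do not increase $\|\cdot\|_1$, and summing over at most $1/\tau$ steps proves the lemma. □

**Lemma 4.** Let all $\theta_j=p$, and put $\hat w_j=\min(w_j,1)$. Then $\mathbb E\hat w_j=p+O(\kappa)$ for every $j$. With probability $1-O((m+n)\kappa)$,
$$\Big\|\sum_j(\hat w_j-p)v_j\Big\|_\infty\le2\pi.$$

*Proof.* Jumps increase $s_j$ and $w_j$ by the same amount, and the drift decreases $s_j$ by $p$ in total. So $w_j=p+s_j(N)-s_j(0)$. Each direction in (1) preserves $a-y-\sum_js_jv_j$. Therefore
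$$\sum_j(w_j-p)v_j=a(N)-a(0)-y(N)+y(0).\tag{2}$$
By Lemmas 1 and 3, with the stated probability, all $a_i,y_i$ lie in $[-\pi/2,\pi/2]$ and all $s_j$ lie in $[0,1-p]$ at times $0$ and $N$. Then $w_j\le1$ for every $j$, and (2) gives the bound.

For the expectation, let $\bar s_j$ be $s_j$ clipped to $[0,1-p]$. The bounded variables $\hat w_j$ and $p+\bar s_j(N)-\bar s_j(0)$ agree except with probability $O(\kappa)$. By Lemma 3, the second has mean $p+O(\kappa^5)$. □

### 3.3 Differential Privacy for Sampling

We introduce one user $k$ gradually. Keep $\theta_j=p$ for $j\ne k$, and let $\theta_k=\vartheta$ increase from $0$ to $p$. Let $P_\vartheta$ be the law of the whole weight vector $w$, and put
$$q=\frac{p+\pi\kappa}{1-p+\pi\kappa}.$$

**Theorem 1.** $\big\|\big((1-q)P_0-P_p\big)_+\big\|_1\le4p\|v_k\|_2$.

*Proof.* A *transcript* consists of $z(0)$ and the labels of the $N$ moves. Its density $\Lambda_\vartheta$ is $\Pi(z(0))$ times the product of the move probabilities. Let $G$ be the set of transcripts in which $s_k(0)\in[p,1-p]$ and user $k$ never jumps.

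*Step 1: dependence on $\vartheta$.* Fix a transcript in $G$. By induction on $t$, the vector $a(t)$, the coordinates $s_j(t)$ for $j\ne k$, and the rates and lengths of all jumps taken do not depend on $\vartheta$. In particular, $w$ does not depend on $\vartheta$. We discard transcripts containing a jump of rate zero, since they have density zero for every $\vartheta$.

The coordinate $s_k(t)=s_k(0)-t\tau\vartheta$ stays in $[0,1-p]$, where $g'=0$. Hence
$$R_k(z(t))=\bar R(t):=\Big(\sum_iv_{ik}\ell(a_i(t))\Big)_+,$$
which does not depend on $\vartheta$ either. The derivative of $y(t)$ in $\vartheta$ is $t\tau v_k$, so the derivative of $\beta_i(z(t))$ is
$$B_i(t):=\big(t\tau\,\ell'(y_i(t))-1\big)v_{ik}.$$
It follows that $\frac{d}{d\vartheta}\ln\Lambda_\vartheta=X-Y$ on $G$, where
$$X=\sum_{t:\text{ exchange }(i,\sigma)}\frac{\sigma\rho B_i(t)/2}{1+\sigma\rho\beta_i(z(t))/2},\qquad Y=\sum_{t:\text{ idle}}\frac{\tau\bar R(t)}{I(z(t))}.$$
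Here $t\in\{0,\dots,N-1\}$ indexes the move made from $z(t)$. For each $\vartheta$, we use these formulas to define $X$ and $Y$ on all transcripts, including those outside $G$. Expectations below are under the full law $\Lambda_\vartheta$.

*Step 2: the exchange term.* Given the past, an increment of $X$ has mean $\sum_{i,\sigma}\frac\tau{\rho^2}\cdot\frac{\sigma\rho B_i(t)}2=0$. So $\mathbb EX=0$, the increments are orthogonal, and
$$\mathbb EX^2=\frac\tau2\sum_{t=0}^{N-1}\sum_i\mathbb E\,\frac{B_i(t)^2}{1-\rho^2\beta_i(z(t))^2/4}.$$
The denominators are $1-O(\kappa^{16})$. The function $(1-t\tau\ell')^2$ is bounded by $O(\kappa^{-4})$. By Lemma 3, its expectation at $y_i(t)$ is within $O(\kappa)$ of its expectation under $f$. We apply Lemma 1 and bound the left Riemann sum of an increasing function by its integral:
$$\mathbb EX^2\le\Big(\frac12\int_0^1\big(1+\tfrac{32}3t+128t^2\big)dt+O(\kappa)\Big)\|v_k\|_2^2=\Big(\frac{49}2+O(\kappa)\Big)\|v_k\|_2^2.$$
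Consequently $\mathbb EX_-=\frac12\mathbb E|X|\le(7/\sqrt8+O(\kappa))\|v_k\|_2$.

*Step 3: the idle term.* We have $\mathbb EY=\tau\sum_t\mathbb E\bar R(t)$. Under $\Pi$, the sum $\sum_iv_{ik}\ell(a_i)$ has mean zero and variance at most $\frac{16}3\|v_k\|_2^2$. Its positive part thus has mean at most $\frac2{\sqrt3}\|v_k\|_2$. Since $\bar R\le\kappa^{-3/2}\|v_k\|_2$ everywhere, Lemma 3 gives $\mathbb EY\le(2/\sqrt3+O(\kappa))\|v_k\|_2$.

*Step 4: integration.* As $7/\sqrt8+2/\sqrt3<3.7$ and $\kappa\le\kappa_0$,
$$\int_G(\Lambda_0-\Lambda_p)_+\le\int_0^p\mathbb E[X_-+Y]\,d\vartheta\le4p\|v_k\|_2.\tag{3}$$
Now map each transcript in $G$ to its vector $w$. By Step 1, this is the same map for both values of $\vartheta$. The image of $\Lambda_p|_G$ is at most $P_p$. When $\vartheta=0$, user $k$ never jumps and $s_k(0)$ is independent of $w$. The image of $\Lambda_0|_G$ is therefore
$$\Pr\big[s_k(0)\in[p,1-p]\big]\,P_0=(1-q)P_0.$$
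Taking images cannot increase the mass of a positive part, so (3) proves the theorem. □

## 4 Sanitization Model

### 4.1 Rounding

Theorem 1 already protects the users of weight zero. Any computation on the remaining users is post-processing, so the rounding need not be stable. We use the following theorem; see also [8] for an elementary proof with a larger constant.

**Fact 1** (Guo, Fang and Lu [7, Theorem 1.1]). For any finitely many vectors $v_j$ with $\|v_j\|_2\le1$, there are signs $\sigma_j=\pm1$ such that $\|\sum_j\sigma_jv_j\|_\infty<3\sqrt{2\pi}$.

The next lemma is the binary rounding of Lovász, Spencer and Vesztergombi [10], with a random sign at each level.

**Lemma 5.** Let $J$ be finite, and let $\|v_j\|_2\le\lambda$ and $w_j\in[0,1]$ for $j\in J$. There is a random set $S\subseteq J$ with $\Pr[j\in S]=w_j$ such that, always,
$$\Big\|\sum_{j\in S}v_j-\sum_{j\in J}w_jv_j\Big\|_\infty\le9\lambda.$$

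*Proof.* Assume $J\neq\emptyset$ and let $T=\lceil\log_2|J|\rceil$. Round each weight to an adjacent multiple of $2^{-T}$, preserving its mean. This changes the weighted sum by at most $\lambda$.

For $t=T,\dots,1$, consider the indices for which $2^tw_j$ is odd. Take a fixed signing of their vectors from Fact 1, and multiply all its signs by one fair random sign. Add $2^{-t}$ times the resulting sign to each of these weights. All weights stay in $[0,1]$, keep their means, and become multiples of $2^{-(t-1)}$. The weighted sum changes by at most $3\sqrt{2\pi}\,2^{-t}\lambda$.

At the end the weights are $0$ or $1$, and the total change is at most $(1+3\sqrt{2\pi})\lambda\le9\lambda$. □

### 4.2 The Sanitizer

Let $0<\delta<1$ and $0<p\le\delta/(1+2\delta)$, so that $p<1/3$. Put
$$\lambda=\frac{\delta-p}{20\delta}.$$
To avoid needing a public bound on $L(D)$, we group the users by norm.

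**Algorithm 2 (Sanitizer $\mathcal A_\kappa$)**

1. For each $\Gamma\in\{2^t:t\in\mathbb Z\}$, form the class of users with $\Gamma/2<\|F(U_j)\|_2\le\Gamma$, and give them the vectors $v_j=\lambda F(U_j)/\Gamma$. Users with $F(U_j)=0$ form one more class, with $v_j=0$.
2. Independently for each nonempty class, run Algorithm 1 with all $\theta_j=p$, on the coordinates used by that class.
3. Within each class, apply Lemma 5 to the users with $w_j>0$, using the weights $\hat w_j=\min(w_j,1)$. This step reads no other user log.
4. Publish the logs of all selected users.

## 5 Analysis

### 5.1 Differential Privacy and Accuracy

Define
$$\mathcal E(D)=540\,\frac{\delta}{\delta-p}\,L(D).$$

**Theorem 2.** Let $0<\delta<1$ and $0<p\le\delta/(1+2\delta)$. Consider inputs with at most $M$ users, whose vectors $F(U_j)$ use at most $M$ coordinates in total. Let $1/\kappa$ be an integer with $\kappa\le\min\{\kappa_0,1/M,(\delta-p)/50\}$. On these inputs:

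1. $\mathcal A_\kappa$ is $(0,\delta)$-differentially private;
2. each user log is published with probability $p+O(\kappa)$;
3. $\operatorname{err}(D,O)\le\mathcal E(D)$ with probability $1-O(M^2\kappa)$.

*Proof.* Write $P_D$ for the law of $\mathcal A_\kappa(D)$.

*Cases (1) and (2).* Let $D'=D\cup\{U_k\}$. Only the class of $U_k$ changes. Run the walk for that class of $D'$ with $\theta_k=0$. User $k$ gets weight zero, and exchanges in coordinates used only by $k$ act as idle moves on everything else. Since $\rho$ and $\tau$ depend only on $\kappa$, the other weights have exactly the law they have on input $D$.

Rounding and adjoining the other classes are post-processing. Theorem 1 therefore gives
$$\big\|\big((1-q)P_D-P_{D'}\big)_+\big\|_1\le4p\lambda.\tag{4}$$
Hence the total variation distance $\|(P_D-P_{D'})_+\|_1$ is at most $q+4p\lambda$.

*Case (3).* Let $D'=D\cup\{U_k\}$ and $D''=D\cup\{U_k'\}$. The two user logs may belong to different classes. With $W=(1-q)P_D$, we have pointwise
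$$\min(P_{D'},P_{D''})\ge W-(W-P_{D'})_+-(W-P_{D''})_+.$$
Summing over outputs and applying (4) twice bounds the total variation distance by $q+8p\lambda$.

*The privacy budget.* The assumption on $p$ gives $p/(1-p)\le\delta$ and $p\delta\le(\delta-p)/2$. Thus
$$q\le\frac p{1-p}+5\kappa=p+\frac{p^2}{1-p}+5\kappa\le p+0.6(\delta-p).$$
Also $8p\lambda\le0.4(\delta-p)$. So $q+8p\lambda\le\delta$, which proves part 1.

*Accuracy.* Part 2 follows from Lemmas 4 and 5. There are at most $M$ nonempty classes, so the bound of Lemma 4 holds in all of them with probability $1-O(M^2\kappa)$. In that event, the class $\Gamma$ contributes error at most
$$(2\pi+9\lambda)\frac\Gamma\lambda=\Big(\frac{40\pi\delta}{\delta-p}+9\Big)\Gamma\le135\,\frac\delta{\delta-p}\,\Gamma.$$
The zero class contributes nothing. The values of $\Gamma$ that occur are distinct powers of two below $2L(D)$, so their sum is at most $4L(D)$. This proves part 3. □

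Letting $\kappa$ tend to zero removes the size bound and the failure probability.

**Theorem 3 (Main Theorem).** Let $0<\delta<1$ and $0<p\le\delta/(1+2\delta)$, and fix any map $F$ as in Sec. 2.2. There is a verbatim sampler, defined on all search logs, such that:

1. it is $(0,\delta)$-differentially private in all three neighbor cases;
2. it has rate exactly $p$;
3. for every $D$, with probability one,
$$\Big\|\sum_{U\in O}F(U)-p\sum_{U\in D}F(U)\Big\|_\infty\le540\,\frac\delta{\delta-p}\,\max_{U\in D}\|F(U)\|_2.$$

*Proof.* For each $D$, the law of $\mathcal A_\kappa(D)$ is defined for all sufficiently large integers $1/\kappa$. It lies in the compact simplex of distributions on subsets of $D$. There are countably many search logs, so a diagonal argument gives one sequence $\kappa\to0$ along which these laws converge for every $D$. Define the sampler by the limit laws.

Any fixed pair of neighbors eventually satisfies the hypotheses of Theorem 2 with a fixed $M$. The three conclusions of that theorem concern probabilities on finite sets, and they pass to the limit. □

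### 5.2 Utility

Let $F$ be the count map, and let $n$ be the number of pairs that occur in $D$.

**Output size.** Take $p=(1-\eta)\delta$, with $0<\eta<1$ and $\delta\le\eta/2$. Let $x^*$ be any count vector allowed by [1, Theorem 2] on $D$. Proposition 1 and $b\le\delta/(1-\delta)$ give
$$\mathbb Ex_i=pc_i\ge(1-\eta)(1-\delta)\,x_i^*,\qquad \mathbb E|O|=p|D|\ge(1-\eta)(1-\delta)\,\frac{|D|}m\sum_ix_i^*.$$
In expectation, one sampler thus nearly matches every feasible count vector in every coordinate. Its total output is larger by about the average length of a user log, or more.

**KL-divergence.** The utility loss used in [1] is
$$\mathcal D_{KL}(D,O)=\sum_i\frac{c_i}{|D|}\ln\Big(\frac{c_i}{|D|}\cdot\frac{|O|+n}{x_i+1}\Big).$$

**Corollary 1.** Suppose $pc_i\ge2(\mathcal E(D)+1)$ for every pair occurring in $D$. Then the sampler of Theorem 3 satisfies, with probability one,
$$\mathcal D_{KL}(D,O)\le\frac{(\mathcal E(D)+1)^2}{p^2|D|}\sum_i\frac1{c_i}.$$

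*Proof.* Write $x_i+1=pc_i(1+\xi_i)$, so that $|\xi_i|\le(\mathcal E(D)+1)/(pc_i)\le1/2$. With $\gamma_i=c_i/|D|$,
$$\mathcal D_{KL}=\ln\Big(1+\sum_i\gamma_i\xi_i\Big)-\sum_i\gamma_i\ln(1+\xi_i)\le\sum_i\gamma_i\big(\xi_i-\ln(1+\xi_i)\big)\le\sum_i\gamma_i\xi_i^2.$$
Substituting the bound on $|\xi_i|$ completes the proof. □

For fixed $p$, $\delta$, $L(D)$ and proportions $c_i/|D|$, this loss decays like $|D|^{-2}$.

**Several parties.** Suppose, as in [1], that $r$ parties hold disjoint sets of users. Each can run the sampler independently and publish its result. The union has rate $p$ and error at most $r\mathcal E(D)$. The parties' errors are independent and centered, so Hoeffding's inequality also gives error at most $\mathcal E(D)\sqrt{2r\ln(2n/\zeta)}$ with probability at least $1-\zeta$. A party reveals nothing besides its output. Its users therefore keep $(0,\delta)$-privacy even if all other parties collude.

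### 5.3 Optimality

Parts 1–3 of the next theorem use standard arguments. Part 4 matches Theorem 3 and uses a correlation argument in the style of fingerprinting lower bounds [16].

**Theorem 4.** Let $F$ be the count map, $0<p\le1/2$, $0<\delta<1$, and let $L\ge1$ be an integer.

1. An $(\epsilon,\delta)$-private sanitizer that outputs only IDs present in its input includes each ID with probability at most $\delta$.
2. There is a log $D$ with $L(D)=L$ on which every $O\subseteq D$ has error at least $L/4$. For each power of two $k\ge1$, there is also a log with counts in $\{0,1\}$ and $L(D)=\sqrt k$ on which every $O\subseteq D$ has error at least $\sqrt k/8$.
3. Suppose a $(0,\delta)$-private algorithm, with any form of output, always estimates $pc_1$ within $E$ on logs with $L(D)\le L$. Then $E\ge pL/(4\delta)$.
4. If $p<\delta$, then for every $(0,\delta)$-private verbatim sampler of rate $p$ there is a log $D$ on two query-url pairs, with $L(D)=L$, such that
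$$\mathbb E\operatorname{err}(D,O)\ge\frac1{516}\cdot\frac\delta{\delta-p}\,L.$$

*Proof.* *Part 1.* Apply Definition 2 to the event that the ID appears, comparing with the log from which that user is removed.

*Part 2.* Choose an integer $m_0$ with $pm_0\in[1/4,3/4]$. If $m_0$ users each pose $\phi_1$ exactly $L$ times, the output count is a multiple of $L$. So the error is at least $L/4$.

For the second claim, take a $k\times k$ Hadamard matrix $H$ and $2k$ pairs $\phi_{i,\pm1}$. For each $t\le k$, create $m_0$ users of type $t$, who pose $\phi_{i,H_{it}}$ once for every $i$. Let $\xi_t$ be the number of selected users of type $t$, minus $pm_0$. Then $|\xi_t|\ge1/4$, and $\|H\xi\|_\infty\ge\|\xi\|_2\ge\sqrt k/4$. Each $(H\xi)_i$ is the difference of the signed errors at $\phi_{i,1}$ and $\phi_{i,-1}$, which gives the claim.

*Part 3.* Compare the empty log with $k=\lceil1/\delta\rceil-1\ge1/(2\delta)$ users who each pose $\phi_1$ exactly $L$ times. The two output laws have total variation distance at most $k\delta<1$. Some output is therefore accurate for both inputs, so $2E\ge pkL$.

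*Part 4.* Put $\Delta=\delta-p$. Draw independent fair signs $\sigma_1,\dots,\sigma_m$. User $j$ poses $\phi_1$ exactly $L$ times if $\sigma_j=1$, and $\phi_2$ exactly $L$ times otherwise. Let $S$ be the set of published users, and define
$$T=\sum_j\sigma_j,\qquad Z=\sum_{j\in S}\sigma_j,\qquad \psi=\operatorname{sign}(Z).$$
The value $\psi$ is a function of the output, and $|Z-pT|\le2\operatorname{err}/L$.

Fix all signs except $\sigma_j$. Let $Q^+$ and $Q^-$ be the two output laws, restricted to outputs without user $j$. Under each law, the outputs containing user $j$ have mass $p$. These two sets of outputs are disjoint, since they display different logs for that user. Privacy in Case (3) thus gives
$$p+\tfrac12\|Q^+-Q^-\|_1\le\delta.$$
It follows that $\mathbb E[\psi\,\sigma_j\mathbf 1_{j\notin S}]\le\Delta$. Summing over $j$,
$$\mathbb E[\psi(T-Z)]\le m\Delta.\tag{5}$$

On the other hand, $\psi Z=|Z|$ implies $\psi T\ge|T|-\frac2p|Z-pT|$. Hence
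$$\psi(T-Z)=(1-p)\psi T-\psi(Z-pT)\ge(1-p)|T|-\tfrac2p|Z-pT|.$$
Since $\mathbb ET^2=m$ and $\mathbb ET^4\le3m^2$, Hölder's inequality gives $\mathbb E|T|\ge\sqrt{m/3}$. With (5) and $p\le1/2$, this yields
$$\mathbb E\operatorname{err}\ge\frac{pL}4\Big(\frac{\sqrt m}4-m\Delta\Big).$$

If $\Delta\le1/8$, take $m=\lfloor1/(8\Delta)\rfloor^2$. The bracket is at least $\sqrt m/8\ge1/(128\Delta)$. So some choice of signs has expected error at least $pL/(512\Delta)$. If $\Delta>1/8$, the bound $L/4$ of part 2 is already larger than this. In both cases, some log has expected error at least
$$\max\Big\{\frac L4,\frac{pL}{512\Delta}\Big\}\ge\frac L{516}\Big(1+\frac p\Delta\Big)=\frac{L\delta}{516(\delta-p)}.\qquad\square$$

Theorems 3 and 4 together show that, for $p\le\delta/(1+2\delta)$, the optimal worst-case count error of a $(0,\delta)$-private verbatim sampler of rate $p$ is $\Theta(L\delta/(\delta-p))$. This holds whether the error is measured in expectation or with probability one.

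### 5.4 Cost Analysis

Theorem 3 is an existence statement, and Theorem 2 is its finite counterpart. To have failure probability and rate error at most $\zeta\in(0,1)$, it suffices to take $1/\kappa=O(M^2/\zeta+1/(\delta-p))$. Each class then needs $\kappa^{-20}$ steps of the walk and at most $\lceil\log_2M\rceil$ signings.

Signings with constant discrepancy can be found in polynomial time in the real-RAM model [9]. Using them changes only the constant 540. The number of operations is then polynomial in $M$, $1/\zeta$ and $1/(\delta-p)$. This count treats as unit operations the sampling and evaluation of $f$ and $g$, the evaluation of their derivatives, and the one-dimensional search for $h_j$. The exponent is far too large for practical use. We do not analyze finite-precision arithmetic or report experiments.

## 6 Related Work

**Search Log Anonymization.** Korolova et al. [3] and Götz et al. [4] release queries and counts with differential privacy. Later work improves the selection of items to release [17], [18], samples items by frequency [19], and answers counting queries with bounded noise [20]. These outputs are aggregates. The model that keeps user-IDs is due to Hong et al. [1], [2], and Proposition 1 sharpens their calculation.

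**Sampling and Differential Privacy.** Li, Qardaji and Su [25] study the privacy gained from independent sampling. Bun et al. [23] show that data-dependent sampling designs can fail to amplify privacy. Dupré la Tour [24] gives private discrepancy and rounding algorithms for fair division, where the objects being assigned are goods. In our problem the selected objects are the private records themselves, and they are published in full. We know of no earlier private verbatim sampler whose count error is independent of the numbers of users and of counts.

**Balanced Sampling and Discrepancy.** The cube method [21] and the Gram–Schmidt walk design [22] draw balanced samples without a privacy guarantee. Our last step uses the Komlós theorem [7], [8] and the rounding of [10], and we do not improve either result.

Several ingredients of Algorithm 1 are also borrowed. Balancing by a walk that preserves a density appears in Liu, Sah and Sawhney [11]. Smirnov and Vershynin [12] use a product cosine-squared density on a cube together with its Fisher information, and Altschuler and Tikhomirov [13] also use a compactly supported walk. Our jump rate is the event rate of the bouncy particle sampler [14]. The jump across a level set is related to overrelaxed slice sampling [15], and the exchanges discretize a Langevin diffusion. What we add is the combination of the coordinates $a$, $y$ and $s$, which gives both the conservation law (2) and the stability bound of Theorem 1.

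## 7 Conclusion

We have replaced the fixed-count privacy theorem of [1] by an end-to-end $(0,\delta)$ guarantee for a sampler of complete user logs. For rates $p\le\delta/(1+2\delta)$, its count error is $O(L\delta/(\delta-p))$, which is worst-case optimal among such samplers.

Three questions remain open. The first is the optimal error in the narrow range $\delta/(1+2\delta)<p<\delta$. The second is whether a positive $\epsilon$ removes the factor $\delta/(\delta-p)$. The third is whether a practical algorithm can achieve the same guarantees.

## References

[1] Y. Hong, J. Vaidya, H. Lu, P. Karras, and S. Goel. Collaborative search log sanitization: Toward differential privacy and boosted utility. *IEEE TDSC*, 12(5), 2015.

[2] Y. Hong, J. Vaidya, H. Lu, and M. Wu. Differentially private search log sanitization with optimal output utility. In *EDBT*, 2012.

[3] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.

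[4] M. Götz, A. Machanavajjhala, G. Wang, X. Xiao, and J. Gehrke. Publishing search logs: A comparative study of privacy guarantees. *IEEE TKDE*, 24(3), 2012.

[5] K. Amin, A. Epasto, A. Kulesza, Y. Sushko, and S. Vassilvitskii. How not to anonymize search logs. arXiv:2612.02344, 2026.

[6] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

[7] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[8] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

[9] S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

[10] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7(2), 1986.

[11] Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *ITCS*, 2022.

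[12] G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

[13] D. J. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

[14] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet. The bouncy particle sampler: A nonreversible rejection-free Markov chain Monte Carlo method. *JASA*, 113(522), 2018.

[15] R. M. Neal. Slice sampling. *Ann. Statist.*, 31(3), 2003.

[16] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[17] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. In *ICML*, 2020.

[18] C. Harrison and P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

[19] E. Cohen, O. Geri, T. Sarlós, and U. Stemmer. Differentially private weighted sampling. arXiv:2010.13048, 2020.

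[20] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

[21] J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91(4), 2004.

[22] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

[23] M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, and J. Sarathy. Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. In *FORC*, 2022.

[24] M. Dupré la Tour. Differentially private multicolor discrepancy and fair division of indivisible goods. arXiv:2609.15372, 2026.

[25] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.
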